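# FREQUENCY POLYTOPES DETERMINE COMPLEXITY UP TO A CUBE ROOT UNDER DYNAMIC ACCESS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An access graph restricts a sequential test in two ways. It limits the long-run frequencies of the experiments, and it limits the order in which they can be run. The known $\sqrt b$ separations between access graphs, at evidence threshold $b$, change both. We ask what order costs by itself. If two graphs have the same polytope of feasible frequencies, their optimal certification times against $r$ alternatives differ by $O((b\log 2r)^{1/3}+\log 2r)$, with no condition on the critical graph or the noise. Order alone therefore never changes the $\sqrt b$ term. It still has a polynomial price. For three coins and four hypotheses, we give two graphs with identical incidence and drift matrices whose optimal times differ by $\gamma b^{1/4}+o(b^{1/4})$, with $\gamma$ explicit. Both results carry over to fixed confidence. Finally, with polynomially many alternatives, moving one self-loop can cost $b^\alpha$ samples for any $\alpha<1/3$. The exponent in the general bound is thus optimal.

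## 1 INTRODUCTION

Anonymous (2027) studies sequential tests in which each experiment is an edge of a directed graph, so that running it determines what may be run next. That paper exhibits two pairs of graphs, Flex/Lock and Split/Coupled, which share their optimal frequencies and first-order rate but differ by order $\sqrt b$ in sample complexity. It interprets the gap as an effect of execution order.

Each pair shares its *optimal* frequencies, but not its *feasible* ones. Flex and Split can realize every frequency vector, whereas Lock and Coupled can realize only one. These examples therefore leave the effect of order entangled with the effect of a smaller feasible set. Suppose that two graphs allow exactly the same frequencies. How far apart can their sample complexities be?

The available general bound is $O(\sqrt b)$. One might expect the true answer to be nearly constant, since accumulated evidence does not depend on the order of the observations. Order does, however, determine what the policy knows when it commits to a sample. We show that this has a polynomial cost, strictly below the diffusion scale.

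**Contributions.** First, inclusion of frequency polytopes implies domination up to $O(b^{1/3})$ in every observation model (Theorem 1). If inclusion fails, some model has a gap of order $b$.

Second, we solve a pair of graphs, Hub and Ring, that differ only in where their self-loops are attached (Theorem 3):
$$V_{\rm Hub}(b)=\frac bd+\kappa\sqrt b+o(b^{1/4}),\qquad V_{\rm Ring}(b)=\frac bd+\kappa\sqrt b+\gamma b^{1/4}+o(b^{1/4}).$$
A self-loop has a zero incidence column wherever it is attached. No criterion built from circulations and edge laws can detect this gap.

Third, the exponent $1/3$ in the comparison cannot be lowered, even for two-state graphs (Theorem 4). That construction lets the alternatives depend on $b$. For a single fixed finite model, we show only that the worst exponent lies in $[1/4,1/3]$.

**Relation to prior work.** Keener (1984) and Lalley & Lorden (1986) give second-order results for repeatable experiments. Peng & Cheng (2026) find excesses of order $b^{1/4}$ and smaller powers under free access, caused by the noise of corrective samples. They also compare menus through their moments, and Li & Liu (2026) compare experiments under sequential sampling. Here the experiments are fixed and only access changes.

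Switching costs are a special case of our question. Vaidhiyan & Sundaresan (2015) show that they preserve the leading rate. Mergen (2026), as reported by Peng & Cheng, obtains bounded or $\log\log b$ excess at nondegenerate allocations. To our knowledge, neither a general $o(\sqrt b)$ bound nor a polynomial lower bound on their effect was known.

The closest analogue of Theorem 1 is in continuous control. Barles & Jakobsen (2007, Theorem 2.3), using ideas of Lions and Krylov, show that a switching cost $k$ changes the value of a controlled diffusion by $O(k^{1/3})$. Diffusive scaling with $k=b^{-1/2}$ suggests our upper exponent. Our proof is a direct coupling and needs no diffusion limit.

## 2 Problem Setup and the Frequency Polytope

### 2.1 Certification on a labelled graph

Let $\mathcal A$ be a finite set of experiments. An *observation model* assigns laws $P_0^a,\dots,P_r^a$ to each $a\in\mathcal A$. Probabilities are taken under hypothesis $0$ unless stated otherwise. Put
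$$X_a^j:=\log\frac{dP_0^a}{dP_j^a},\qquad d_j(a):=\mathbb E X_a^j\ge0 .$$
An experiment is *idle* if its law is the same under all hypotheses. It still takes one step.

An *access graph* $G$ is a finite, strongly connected directed multigraph with an initial state and at least one edge, with edges labelled by experiments. A policy chooses each outgoing edge using the past and private randomness, and then receives a fresh observation. If $S^j_t$ is the cumulative log-likelihood ratio against $j$, define
$$T_b:=\inf\{t:\min_{1\le j\le r}S_t^j\ge b\},\qquad V_G(b):=\inf_\pi\mathbb E^\pi T_b .$$

### 2.2 Feasible frequencies

The *count vector* of a walk records how often it uses each label. The *frequency polytope* $\mathcal P(G)$ is the convex hull of the normalized count vectors of the simple cycles of $G$. Equivalently, it is the stationary flow polytope aggregated by label. The first-order rate is
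$$C^\star(G):=\max_{p\in\mathcal P(G)}\min_j\sum_ap_ad_j(a).$$

**Standing assumptions.** We assume $C^\star(G)>0$ and $|X_a^j|\le L$ almost surely under $P_0^a$. For a fixed model, $V_G(b)=b/C^\star(G)+O(\sqrt b)$ (Anonymous, 2027, Corollary 5).

## 3 A Comparison Theorem for Access Graphs

**Theorem 1 (Cube-root comparison).** *If $\mathcal P(G)\subseteq\mathcal P(G')$, then for all $b\ge1$,*
$$V_{G'}(b)\le V_G(b)+c\left\{(b\log 2r)^{1/3}+\log 2r\right\}.\tag{1}$$
*The constant $c$ depends only on the two graphs, on $L$, and on a lower bound for $C^\star(G')$.*

**Proof mechanism.** Run a policy for $G$ in simulation, feeding it from one queue per experiment. Each queue starts with $m$ synthetic observations. After every $m$ simulated steps, a walk in $G'$ replaces what was consumed, at bounded overhead. At the end, the synthetic observations must be subtracted and the unread real ones added. Their means cancel exactly, leaving an error of order $\sqrt m$. The total cost $b/m+\sqrt m$ is minimized at $m\asymp b^{2/3}$. Appendix A gives the proof.

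**Corollary 2.** *For any two access graphs, exactly one of the following holds.*

(a) *$\mathcal P(G)\subseteq\mathcal P(G')$, and $V_{G'}(b)\le V_G(b)+O(b^{1/3})$ in every model.*

(b) *In some model with one alternative, $V_{G'}(b)-V_G(b)=\Theta(b)$.*

Indeed, if inclusion fails, some linear functional has a larger maximum on $\mathcal P(G)$ than on $\mathcal P(G')$. Add a constant to make its coefficients positive, and realize them as Bernoulli divergences $d_1(a)$. Then $C^\star(G)>C^\star(G')$.

Thus two graphs that agree to first order in every model also agree through order $\sqrt b$ in every model.

## 4 Same Circulations, Different Complexity

### 4.1 The Hub/Ring pair

There are three coins $a_1,a_2,a_3$ with outcomes $\pm1$, and one idle experiment. Fix $q\in(1/2,1)$. Under hypothesis $0$ all coins are fair. Under hypothesis $j\in\{1,2,3\}$, coin $j$ shows $+1$ with probability $q$, and the other two do so with probability $1-q$.

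Both graphs consist of an idle cycle $z_1\to z_2\to z_3\to z_1$ and one self-loop per coin, and both start at $z_1$. Hub attaches all three loops to $z_1$. Ring attaches $a_k$ to $z_k$.

The graphs have the same incidence matrix and the same law on each edge. They therefore have the same primal and dual programs, critical edges, circulation image and frequency polytope. The critical edges are the three loops, which in Ring lie in different critical components.

### 4.2 Sharp separation

With $\mathrm B$ the beta function, define
$$d:=-\tfrac12\log\big(4q(1-q)\big),\qquad \sigma:=\tfrac12\log\frac q{1-q},\qquad w:=\frac{2\sigma}{3d},$$
$$\kappa:=w\sqrt{\frac2{\pi d}},\qquad \gamma:=\Big(\frac2\pi\Big)^{3/4}\sqrt{\frac w3}\;\mathrm B\big(\tfrac12,\tfrac34\big)\,d^{-1/4}.$$

**Theorem 3 (Fourth-root separation).** *As $b\to\infty$,*
$$V_{\rm Hub}(b)=\frac bd+\kappa\sqrt b+o(b^{1/4}),\qquad V_{\rm Ring}(b)=\frac bd+\kappa\sqrt b+\gamma b^{1/4}+o(b^{1/4}).$$

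**Proof mechanism.** Certification is delayed by the coin with the largest sum of outcomes. Hub always tosses the coin with the smallest sum. Such rank-based rules switch very often, as is familiar from continuous-time bandits (Mandelbaum, 1987). Ring must economize, so it lets the leading coin advance by $h$ before moving. This takes order $\sqrt b/h$ idle steps and adds order $h$ to the final imbalance. The costs balance at $h\asymp b^{1/4}$. A bounded potential shows that no policy does better and identifies the constant. See Appendix B.

## 5 Optimality of the Cube-Root Exponent

**Theorem 4.** *For every $\alpha<1/3$ there are an integer $J$ and two-state graphs $G,G'$, differing only in the location of one self-loop, with the following property. For every sufficiently large $b$, some model with $r\le b^J$, $L\le3/2$ and $C^\star\ge1/2$ satisfies*
$$V_{G'}(b)-V_G(b)\ge b^\alpha .$$
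*The outcome sets are finite. Neither they nor the laws $P_0^a$ depend on $b$.*

For these models Theorem 1 gives $O((b\log b)^{1/3})$. Hence the power of $b$ in (1) cannot be lowered, even at the expense of any fixed power of $\log 2r$.

**Proof mechanism.** Two search experiments drive one random walk. The model gives a bonus of nearly $b^{1/3}$ if the walk stops close to a sparse lattice while both experiments have been used about equally often. Finding such a moment takes nearly $b^{1/3}$ attempts, and in $G'$ each attempt costs a move. The obstacle is that a likelihood deficit is convex in the data, while this bonus is not. Auxiliary coins remove the obstacle: the policy steers them to an address that names one lattice point. See Appendix C.

## 6 Fixed-Confidence Consequence

Let $V_G^{\rm fc}(\delta)$ be the least expected duration under hypothesis $0$, among tests that stop almost surely and err with probability at most $\delta$ under every hypothesis.

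**Corollary 5.** *Fix a model in which the laws of each experiment are mutually absolutely continuous, and any two hypotheses are distinguished by a label of $G$. Then*
$$V_G^{\rm fc}(\delta)=V_G(\log(1/\delta))+O(1).$$
*In particular, equal frequency polytopes give a fixed-confidence gap of $O(\log^{1/3}(1/\delta))$, and the Hub/Ring gap is $(\gamma+o(1))\log^{1/4}(1/\delta)$.*

For free access the displayed identity is equation (1) of Peng & Cheng (2026). Appendix D adapts their argument.

**Discussion.** The feasible frequencies determine sample complexity through the diffusion scale. The remaining cost depends on how cycles are joined, which circulations do not record. Two features of Theorem 4 limit its scope: its alternatives depend on $b$, and they put mass on an outcome that is impossible under hypothesis $0$. Theorem 3 has neither feature. Whether one fixed finite model can exceed the exponent $1/4$ remains open.

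## A Proof of Theorem 1

Constants may change between lines but have the dependence stated in the theorem. Discard unused labels. A *tour* is a fixed closed walk through all edges of $G'$. It may be started at any state.

**Lemma 6 (Completion).** *From any history with $\min_jS^j\ge b-x$, where $x\ge0$, certification in $G'$ can be completed in expected time at most $c(x+\log 2r)$.*

*Proof.* Divergences are nonnegative and a tour uses every label. Its mean increment is therefore at least $C^\star(G')$ in each coordinate. For $n\ge2x/C^\star(G')$, Hoeffding's inequality bounds the probability of not certifying within $n$ tours by $re^{-c'n}$. Sum the minimum of this bound and $1$ over $n$. □

**Lemma 7 (Rounding).** *There is a constant $K_0$ such that, for every walk in $G$ with count vector $v$, some closed walk at the initial state of $G'$ has count vector $v'\ge v$ with $|v'-v|_1\le K_0$.*

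*Proof.* Let $G$ have $z$ states. Deleting cycles from the walk gives $v=v_1+v_2$, where $v_1$ lies in the cone over $\mathcal P(G)$ and $|v_2|_1<z$. By the inclusion of polytopes, $v_1$ is a nonnegative combination of count vectors of simple cycles of $G'$. Round the coefficients up and splice these cycles into $z$ tours. Every label of $G$ lies on a cycle and hence occurs in $G'$, so the tours cover $v_2$. There are finitely many simple cycles, so the surplus is bounded. □

*Proof of Theorem 1.* We may assume $V_G(b)<V_{G'}(b)$. Choose a policy $\pi$ for $G$ whose certification time $T$ has mean $\bar T\le V_G(b)+1$. Lemma 6 gives $\bar T\le c(b+\log 2r)$.

Fix an integer $m\ge1$. For each $a$, use private randomness to fill a first-in, first-out queue with $m$ independent draws from $P_0^a$. Repeat the following round until the simulated policy has certified.

1. Simulate $\pi$ for $m$ further steps, or until it certifies. Answer each request for $a$ from queue $a$. Let $v$ be the count vector of these steps.
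2. Execute in $G'$ the walk given by Lemma 7. Append the first $v_a$ real observations of $a$ to queue $a$. Call the other real observations *surplus*.

Each round begins and ends with $m$ entries in every queue, so no queue runs out. The entries that pass through queue $a$ form an i.i.d. stream with law $P_0^a$, independent across $a$, and $\pi$ reads each stream in order. The simulation therefore has the correct law. There are $\lceil T/m\rceil$ rounds, using at most $T+K_0\lceil T/m\rceil$ real steps.

Let $\Sigma_0,\Sigma_1\in\mathbb R^r$ be the total evidence in the queues at the start and at the end. Then
$$S^{\rm real}=S^{\rm simulated}-\Sigma_0+\Sigma_1+S^{\rm surplus}.$$
The decisions of $\pi$, including when to stop, depend only on its randomness and on entries already read. The first $m$ unread entries of each stream thus retain their original joint law, and $\Sigma_1$ has the law of $\Sigma_0$. Centering both at their common mean, the sub-Gaussian maximal inequality gives
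$$\mathbb E|\Sigma_1-\Sigma_0|_\infty\le2L\sqrt{2|\mathcal A|m\log 2r}.$$
The real deficit is at most $|\Sigma_1-\Sigma_0|_\infty+LK_0\lceil T/m\rceil$. Completing it by Lemma 6 yields
$$V_{G'}(b)\le\bar T+c\left\{\bar T/m+\sqrt{m\log 2r}+\log 2r\right\}.$$
Take $m=\lceil\bar T^{2/3}(\log 2r)^{-1/3}\rceil$. □

## B Sharp Hub/Ring Asymptotics

All error terms in this appendix are uniform over policies. The index $t$ counts tosses only. Let $K_t$ be the number of idle steps before toss $t$, let $x_k(t)$ be the sum of the outcomes of coin $k$, and set
$$R_t:=3\max_kx_k(t)-\sum_kx_k(t)\ge0 .$$
Outcome $y$ of coin $k$ adds $d-\sigma y$ to $S^k$ and $d+\sigma y$ to the other coordinates. Hence
$$\min_jS_t^j=dt+\frac\sigma3\sum_kx_k(t)-\frac{2\sigma}3R_t.\tag{2}$$

### B.1 Gaussian accounting

Let $\mathbb E_t$ condition on the history up to the choice of coin for toss $t+1$, and let $\Delta$ denote the increment over that toss. Put $\mu_t:=\mathbb E_t\Delta R$ and $v_t:=\mathbb E_t(\Delta R)^2$.

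| position of the tossed coin | $\Delta R$ | $\Delta\max_kx_k$ | $\mu_t$ | $v_t$ |
|---|---|---|---|---|
| behind | $\pm1$ | $0$ | $0$ | $1$ |
| tied for first | $2$ or $1$ | $1$ or $0$ | $3/2$ | $5/2$ |
| alone in first | $\pm2$ | $\pm1$ | $0$ | $4$ |

Let $\varphi_s$ be the $N(0,s)$ density and $\psi_s(\rho):=\int|\rho+z|\varphi_s(z)\,dz$. Then $\partial_s\psi_s=\frac12\psi_s''=\varphi_s$ and $\psi_s(0)=\sqrt{2s/\pi}$. For $\rho\ge0$,
$$\rho\le\psi_s(\rho)\le\rho+\sqrt s,\qquad \psi_s'(\rho)=2\int_0^\rho\varphi_s\ge2\rho\varphi_s(\rho).$$
Since $\varphi_s'=O(1/s)$ and $\partial_s\varphi_s=O(s^{-3/2})$, Taylor's formula gives, for $s\ge2$,
$$\mathbb E_t\psi_{s-1}(R_{t+1})-\psi_s(R_t)=\lambda_t(s)+O(1/s),\tag{3}$$
where
$$\lambda_t(s):=\psi_s'(R_t)\mu_t+\varphi_s(R_t)(v_t-1)\ge0 .$$

Fix a large horizon $n$, and define
$$u:=\lceil n^{0.7}\rceil,\qquad s_t:=n+u-t,\qquad\lambda_t:=\lambda_t(s_t),\qquad\Lambda:=\mathbb E\sum_{t<n}\lambda_t,$$
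$$h_t:=\sqrt{\frac2{3w\varphi_{s_t}(0)}},\qquad\beta_t:=2w\varphi_{s_t}(0)h_t=\sqrt{\frac{8w}3}\,(2\pi s_t)^{-1/4}.$$
Note that $h_t\asymp s_t^{1/4}$ decreases with $t$.

**Lemma 8.** *For every policy,*
$$\mathbb ER_n-O(n^{0.2})\le\sqrt{2n/\pi}+\Lambda\le\mathbb ER_{n+u}+O(n^{0.2}),\tag{4}$$
$$\sum_{t<n}\beta_t\,\mathbb E\mu_t=\gamma(dn)^{1/4}+o(n^{1/4}+\Lambda).\tag{5}$$

*Proof.* Summing (3) gives $\mathbb E\psi_u(R_n)=\sqrt{2(n+u)/\pi}+\Lambda+O(\log n)$. The left side is at least $\mathbb ER_n$. Continuing the sum down to variance $1$ shows that it is at most $\mathbb ER_{n+u}+O(\log n)$. As $u/\sqrt n=O(n^{0.2})$, this proves (4).

For $t\le n$, summing (3) up to time $t$ with terminal variance $1$ gives $\mathbb ER_t\ge\sqrt{2t/\pi}-O(\log n)$. For an upper bound, sum with terminal variance $u$. If $s'\le s$, then $\varphi_{s'}\le\sqrt{s/s'}\,\varphi_s$, and the same inequality passes to $\lambda_t(\cdot)$. Therefore
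$$\big|\mathbb ER_t-\sqrt{2t/\pi}\big|=O\big(\sqrt u+\sqrt{n/u}\,\Lambda\big).$$
Now $\mathbb E\mu_t=\mathbb ER_{t+1}-\mathbb ER_t$, and $\beta_t$ is monotone and $O(u^{-1/4})$. By summation by parts, replacing $\mathbb ER_t$ with $\sqrt{2t/\pi}$ in (5) costs $O(n^{0.175}+n^{-0.025}\Lambda)$. The resulting sum is asymptotic to
$$\sqrt{8w/3}\,(2\pi)^{-3/4}\int_0^n(n-t)^{-1/4}t^{-1/2}\,dt=\gamma(dn)^{1/4}.\qquad\square$$

### B.2 Reduction to a fixed horizon

Let $\tau$ be the number of tosses at certification. For a policy with $\mathbb ET_b<\infty$, optional stopping in (2) gives
$$\mathbb ET_b=N+w\,\mathbb ER_\tau+\mathbb EK_\tau+O(1),\qquad N:=b/d.\tag{6}$$
Each $x_k$ is a martingale with bounded increments. By (2) and the maximal Azuma inequality, $\mathbb P(\tau<N-N^{0.6})$ decays faster than any power of $N$, and $\mathbb E(\tau-N-N^{0.6})^+=o(1)$.

For lower bounds, choose $n=N-O(N^{0.7})$ with $n+u\le N-N^{0.6}$. After certification, let the policy keep tossing its last coin. Then $K_\tau\ge K_n$. Since $R$ is a submartingale with bounded increments,
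$$\mathbb ER_\tau\ge\mathbb ER_{\tau\wedge(n+u)}\ge\mathbb ER_{n+u}-o(1).$$

For upper bounds, choose $n=\lceil N+N^{0.6}\rceil$ and make no idle steps after toss $n$. Then $K_\tau\le K_n$ and $\mathbb ER_\tau\le\mathbb ER_{\tau\vee n}\le\mathbb ER_n+o(1)$.

In both cases $w\sqrt{2n/\pi}=\kappa\sqrt b+O(b^{0.2})$. By (4) and (6), it remains to prove
$$\inf_\pi\,(w\Lambda+\mathbb EK_n)=\begin{cases}o(n^{1/4})&\text{for Hub},\\ \gamma(dn)^{1/4}+o(n^{1/4})&\text{for Ring}.\end{cases}\tag{7}$$

In Hub, stay at $z_1$ and toss a coin with the smallest sum. This coin is behind unless $R_t=0$. Thus $\lambda_t=\varphi_{s_t}(0)\mu_t$ and $\Lambda\le u^{-1/2}\mathbb ER_n$. By (4), $\Lambda=O(n^{0.15})$, which proves the first line of (7).

### B.3 Lower bound for Ring

Start a new *epoch* after every second idle step. An epoch that starts at $z_k$ can toss only coins $k$ and $k+1$, with indices modulo $3$. During this epoch, set
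$$D_t:=\max_ix_i(t)-x_{k+2}(t)\in[0,R_t],\qquad W_t:=3w\,\varphi_{s_t}(R_t)\big((h_t-D_t)^+\big)^2\in[0,2].$$

**Lemma 9.** *At each toss with $t<n$, writing $s=s_t$ and $h=h_t$,*
$$w\lambda_t-\mathbb E_t\Delta W=\beta_t\mu_t+w\zeta_t+O(s^{-1/8}\lambda_t+1/s),\tag{8}$$
*where, with $h$ held fixed in the last increment,*
$$\zeta_t:=\big[\psi_s'(R_t)-2D_t\varphi_s(R_t)\big]\mu_t+3\varphi_s(R_t)\,\mathbb E_t\Delta\big((D-h)^+\big)^2\ \ge\ 0 .$$

*Proof.* Drop the subscript $t$. The first term of $\zeta$ is nonnegative because $D\le R$. The second is nonnegative by Jensen's inequality, because $\mathbb E_t\Delta D=\mu/3\ge0$.

Let $g(D):=((h-D)^+)^2=(h-D)^2-((D-h)^+)^2$. The table gives $3\,\mathbb E_t\Delta(D^2)=2D\mu+v-1$ in all three cases. Hence we have the exact identity
$$\lambda-3\varphi_s(R)\,\mathbb E_t\Delta g=2h\varphi_s(R)\mu+\zeta.\tag{9}$$

We have $g=O(\sqrt s)$ and $h_t-h_{t+1}=O(h/s)$, while $\varphi_s''$ and $\partial_s\varphi_s$ are $O(s^{-3/2})$. Taylor's formula therefore gives
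$$\mathbb E_t\Delta W=3w\varphi_s(R)\,\mathbb E_t\Delta g+3w\varphi_s'(R)\,\mathbb E_t\big[\Delta R\cdot g(D+\Delta D)\big]+O(1/s).$$
The middle term vanishes if the coin is behind. Otherwise $\lambda\ge\frac32\varphi_s(R)$, and that term has size
$$O\big(R\varphi_s(R)(\mu h^2+h)/s\big).$$
The part containing $\mu$ is $O(s^{-1/2}\lambda)$, since $2R\varphi_s(R)\mu\le\lambda$. The other part is $O(s^{-1/8}\lambda)$ if $R\le s^{5/8}$, and $O(1/s)$ if not.

Finally, $1-e^{-z^2/2}\le C\int_0^z\varphi_1$ for $z\ge0$, so $\varphi_s(0)-\varphi_s(R)=O(s^{-1/2}\psi_s'(R))$. It follows that $2wh\varphi_s(R)\mu=\beta_t\mu+O(s^{-1/4}\lambda)$. Combining these estimates with (9) proves (8). □

Apart from tosses, $W$ changes only when an epoch begins. There are $\lfloor K_n/2\rfloor$ such jumps, each at most $2$. Telescoping gives
$$\mathbb E\sum_{t<n}\mathbb E_t\Delta W\ge-2-\mathbb EK_n .$$
Sum (8), discard $\zeta_t$, and apply (5):
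$$w\Lambda+\mathbb EK_n\ge\gamma(dn)^{1/4}-o(n^{1/4}+\Lambda).$$
This proves the lower bound in (7).

### B.4 A matching policy

In an epoch that starts at $z_k$, toss coin $k$ until $D_t\ge h_t$, and move. Then toss coin $k+1$ until it ties coin $k$, and move again.

By induction, every epoch starts with coins $k+1$ and $k+2$ tied for first and coin $k$ at most $h_0+1$ below them. The tossed coin is tied for first only when $R_t=D_t=0$, so the first term of $\zeta_t$ vanishes.

The second term is nonzero only at tosses of coin $k$ with $h_t-1<D_t<h_t$, where it is $O(u^{-1/2})$. Each such toss ends the use of coin $k$ in that epoch with probability at least $1/2$. Hence $\mathbb E\sum_{t<n}\zeta_t=o(1+\mathbb EK_n)$.

Just before a new epoch, $D_t\ge h_t$, so $W=0$. Just after it begins, $D_t=0$ and $R_t\le h_0+1=o(\sqrt u)$, so $W=2-o(1)$. Telescoping now gives
$$\mathbb E\sum_{t<n}\mathbb E_t\Delta W\le4-(1-o(1))\,\mathbb EK_n .$$
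By (8) and (5),
$$(1-o(1))(w\Lambda+\mathbb EK_n)\le\gamma(dn)^{1/4}+o(n^{1/4}).$$
This completes the proof of (7) and of Theorem 3. □

## C Proof of Theorem 4

Choose an integer $k\ge9$ such that $\varepsilon:=1/(3k)$ satisfies $1/3-8\varepsilon>\alpha$, and put $J:=3k^2$. Constants may depend on $k$. Distances are in the supremum norm unless marked otherwise. An event is *negligible* if its probability decays faster than every power of $b$.

### C.1 Graphs and alternatives

Besides the idle experiment, there are the following, described under hypothesis $0$:

- two *search* experiments $a_+,a_-$, each returning a uniform element of $\{\pm1\}^k$;
- $J$ fair *address* coins;
- one *filler* experiment with a constant outcome.

Both graphs have states $z_1,z_2$ joined in both directions by idle edges, and both start at $z_1$. Every other experiment is a self-loop. In $G$ all loops are at $z_1$. In $G'$ the loop $a_-$ is at $z_2$.

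Let $t$ count non-idle steps. Let $x\in\mathbb Z^k$ be the sum of the search outcomes, and let $g$ be the number of uses of $a_+$ minus the number of uses of $a_-$. Let $y\in\mathbb Z^J$ collect the sums of the address coins, and let $\nu$ be their total number of tosses. Set
$$s:=2\lfloor b^{1/3}\rfloor,\qquad\ell:=\lfloor b^{1/3-\varepsilon}\rfloor,\qquad A:=\lfloor b^{1/2+\varepsilon}\rfloor,$$
$$h:=\lfloor b^{1/2-2\varepsilon}\rfloor,\qquad\rho:=4A/h^2,\qquad\eta:=b^{-7\varepsilon}.$$

Let $\Gamma:=(s\mathbb Z+s/2)^k$. Give each $v\in\Gamma\cap[-A,A]^k$ its own *address*
$$y(v)\in(3h\mathbb Z)^J\cap[3h,b^{1/2-\varepsilon}]^J .$$
This is possible because there are $o(b^k)$ such points $v$ and $\Theta(b^k)$ available addresses. For $y'\in Y:=\{-A,\dots,A\}^J$, define
$$\phi_{y'}(x):=\begin{cases}|x-v|_\infty-\ell,&\text{if }|y'-y(v)|_\infty<h\text{ for some }v,\\0,&\text{otherwise},\end{cases}$$
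and take the usual sup-convolution
$$F(x,y):=\max_{y'\in Y}\left\{\phi_{y'}(x)-\rho|y-y'|_2^2\right\}.$$
For $y\in Y$, this function has two properties.

**(F1)** $F(x,y)\ge\phi_y(x)\ge-\ell\,\mathbf 1\{\operatorname{dist}(x,\Gamma)\le\ell\}$.

**(F2)** Suppose $|x|_\infty\le A$, and $y$ is either an address or has a nonpositive coordinate. Then $F(x,y)=\phi_y(x)$.

For (F1), take $y'=y$. For (F2), note that $\phi_{y'}=\phi_y$ whenever $|y'-y|_\infty<h$, and every other term in the maximum is at most $2A-\rho h^2=-2A$.

Now put
$$U:=F(x,y)+|g|,\qquad M:=\eta\rho\big(|y|_2^2-\nu\big),\qquad f:=\eta U+M.$$
The terms quadratic in $y$ cancel. Thus $f=\max_{j\le r}f_j$ for affine functions $f_j$ of $(x,y,g,\nu)$, with $r\le4k|Y|\le b^J$. Their slopes are $O(\eta\rho A)=O(b^{-\varepsilon})$. Their constant terms $c_j$ are $O(\eta\rho A^2)=O(\sqrt b)$.

For a non-idle experiment and one of its outcomes, define
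$$X^j:=1-(\text{resulting increment of }f_j)-c_j/b .$$
For large $b$ this lies in $[1/2,3/2]$. Let $P_j^a$ give each outcome $e^{-X^j}$ times its probability under $P_0^a$, and put the remaining mass on one extra outcome. This defines a model with $L\le3/2$ and $C^\star\ge1/2$ in which
$$\min_jS_t^j=t-f_t+O\big(|t-b|/\sqrt b\big).$$

The number $\tau$ of non-idle steps at certification lies in $[2b/3,\,2b+1]$. The overshoot is bounded, so $\tau-b=f_\tau+O(1+|f_\tau|/\sqrt b)$. Under every policy, $M$ is a martingale with $\mathbb EM_\tau=0$ and $\mathbb E|M_\tau|\le2\eta\rho(2b+1)=O(\sqrt b)$. Consequently
$$\mathbb E\tau=b+\eta\,\mathbb EU_\tau+O\big(1+\eta\,\mathbb E|U_\tau|/\sqrt b\big).\tag{10}$$

By Azuma's inequality, the event that $|x|_\infty$ or $|y|_\infty$ exceeds $A/2$ by time $\tau$ is negligible under every policy. Since $|U_\tau|$ is polynomially bounded, negligible events contribute $o(1)$ to (10).

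### C.2 Random-walk estimates

Let $\xi_n$ be the sum of the first $n$ search outcomes, drawn in advance. Its coordinates are independent simple random walks. Put $m:=s^2$. Uniformly in $z\in\mathbb Z^k$, $n\in[m,3m]$ and $\ell'\in[\ell/2,2\ell]$,
$$\mathbb P\big(\operatorname{dist}(z+\xi_n,\Gamma)\le\ell'\big)\asymp(\ell/s)^k\asymp b^{-1/3}.\tag{11}$$

It suffices to check one coordinate. The lower bound is the local central limit theorem at the nearest lattice point. For the upper bound, use unimodality of the binomial law. An interval of radius $2\ell$ centered at distance at least $s/2$ from the starting point has at most $O(\ell/s)$ times the mass of the adjacent inner interval of length $s/4$. These inner intervals are disjoint. At most one center is closer than $s/2$, and it contributes $O(\ell/\sqrt n)$. When $z=0$ there is no such center, so the upper bound then holds for every $n$.

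A walk within $\ell$ of $\Gamma$ stays within $2\ell$ for $\ell^2$ more steps with probability bounded below. Comparing with the expected number of visits given by (11), the probability that $z+\xi_n$ comes within $\ell$ of $\Gamma$ for some $n\in[m,2m]$ is at most
$$p:=Cm(\ell/s)^k/\ell^2=O(b^{-1/3+2\varepsilon}).\tag{12}$$
For $z=0$ the same bound holds on $[0,m]$.

### C.3 Upper bound in $G$

Alternate $a_+$ and $a_-$ for at most $b/4$ steps. After every $m$ steps, when $g=0$, stop searching if $x$ is within $\ell/2$ of some $v\in\Gamma\cap[-A,A]^k$. There are $\Theta(b^{1/3})$ checks, so (11) shows that the search succeeds with probability bounded below.

After a success, toss each address coin $i$ in turn until $|y_i|=y_i(v)$. With probability $2^{-J}$ the result is $y=y(v)$. Otherwise some coordinate of $y$ is negative. The exit times have exponential tails on the scale $b^{1-2\varepsilon}$, so the event that this phase takes more than $b/4$ steps is negligible. After a failed search, leave $y=0$. In either case, finish with the filler.

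By (F2), $-\ell\le U_\tau\le0$ outside a negligible event, and $U_\tau\le-\ell/2$ with probability bounded below. No idle steps are used. Equation (10) gives
$$V_G(b)\le b-c\,\eta\ell+O(1).\tag{13}$$

### C.4 Lower bound in $G'$

Take any policy with finite expected certification time, and let $K$ be its number of idle steps. Define
$$\mathcal E:=\{|g_\tau|\le\ell,\ \operatorname{dist}(x_\tau,\Gamma)\le\ell\}.$$
By (F1), $U_\tau\ge-\ell\,\mathbf 1_{\mathcal E}$ outside a negligible event. Separating the positive and negative parts of $U_\tau$ in (10) yields
$$\mathbb E\tau\ge b-2\eta\ell\,\mathbb P(\mathcal E)-O(1).$$

Call $i\ge0$ *balanced* if at least $im$ searches occur by certification and $|g|\le3m$ immediately after search number $im$. This event is independent of the later increments of $\xi$.

Suppose that $\mathcal E$ occurs and the total number of searches lies in $[(i+1)m,(i+2)m)$. Then $i$ is balanced, and $\xi$ comes within $\ell$ of $\Gamma$ during that interval. Applying (12) to each $i$, and also to the initial interval $[0,m]$, gives
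$$\mathbb P(\mathcal E)\le p\,\big(1+\mathbb E\,\#\{i:i\text{ is balanced}\}\big).$$

Between idle steps only one search experiment is available. On such a stretch, $g$ moves monotonically, by $m$ from one index $i$ to the next. Each stretch therefore contains at most seven balanced indices, and $\mathbb P(\mathcal E)\le p(8+7\,\mathbb EK)$. Since $\eta\ell p=O(b^{-6\varepsilon})$,
$$\mathbb ET_b=\mathbb E\tau+\mathbb EK\ge b+(1-o(1))\,\mathbb EK-O(1)\ge b-O(1).$$
Together with (13) and $\eta\ell\asymp b^{1/3-8\varepsilon}$, this proves Theorem 4. □

## D Fixed-Confidence Translation

Put $B:=\log(1/\delta)$. Take a $\delta$-correct test with stopping time $\tau$ and decision $\hat\theta$, and let $Z:=(B-\min_jS_\tau^j)^+$. Change of measure gives
$$\mathbb P_0(\hat\theta=0,\ S^j_\tau<B-x)\le e^{B-x}\delta=e^{-x}.$$
Hence $\mathbb P_0(Z>x)\le re^{-x}+\delta$. Ville's inequality also gives $\mathbb P_0(Z>x)\le re^{B-x}$. Integrating the first bound on $[0,B]$ and the second on $(B,\infty)$ yields $\mathbb EZ=O(1)$. Lemma 6, applied to $G$, then gives $V_G(B)\le V_G^{\rm fc}(\delta)+O(1)$.

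Conversely, let $B':=B+\log r$, and take a certification policy for $B'$ whose time $T$ has mean at most $V_G(B')+1$. Follow it until a deterministic time $n_0$, and repeat a tour of $G$ afterwards. Stop as soon as one hypothesis leads all others by $B'$ in log-likelihood, and declare it.

The tours ensure termination under every hypothesis. Ville's inequality bounds each error probability by $re^{-B'}=\delta$. By the proof of Lemma 6, the expected duration under hypothesis $0$ is at most
$$\mathbb ET+O\big((B+n_0)\,\mathbb P(T>n_0)\big).$$
The second term tends to zero as $n_0\to\infty$, because $\mathbb ET<\infty$. Lemma 6 also gives $V_G(B')\le V_G(B)+O(1)$. This proves Corollary 5. □
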